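# The learning rate sets the association depth of concept cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** A concept cell has to keep its concept while its synapses remain plastic. We find how many stimuli, $K$, a thresholded Hebbian neuron can hold in this way. The stimuli recur in a fixed order and have orthogonal codes with independent, exponentially distributed squared norms. With perfect short-term memory, no learning rate improves the known cubic estimate of the input dimension: the exact law is $K^3\ln^2K$. With cyclic presentation and a memory that fades over $r$ stimuli, a polynomial dimension supports a depth of about $r^{4/3}$ under slow learning and $r$ under fast learning, but $r^2$ at an intermediate rate. These exponents are optimal for rates fixed in advance. Near the best rate, the proof of optimality also assumes that responses exceed the threshold by an arbitrarily small power of $r$.

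---

Single neurons in the human medial temporal lobe can respond to many different images of one person [1]. Calvo Tapia, Tyukin, and Makarov [2] showed how such concept cells can arise from Hebbian learning in two neuronal strata. They estimated that binding $K$ stimuli requires an input dimension $m\propto K^3/\beta^2$, where $\beta$ is the norm of the synaptic weights.

That estimate describes the weights at the end of one presentation. It assumes fast learning and a short-term memory that holds all $K$ stimuli at once. However, stimuli recur, and each recurrence moves the weights again. Short-term memory also fades. We therefore ask how large a concept can be *kept*, and how much can be gained by choosing the learning rate.

Earlier results on association in high-dimensional neurons treat stimuli that arrive together [3,4]. Fading traces are a classical means of learning invariances [5], and the number of patterns held by one spiking neuron has recently been estimated and simulated [6]. The usual theory of repeated presentation takes the slow limit, in which a linear neuron finds the principal component of its input [7]. Neither this limit nor the fast one in [2] describes the rates in between.

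In this letter, we treat all learning rates. With perfect memory, slow learning turns out to be optimal. With fading memory, an intermediate rate outperforms both limits by a power of the memory span. It lowers the span needed for a concept of $K$ stimuli to about $\sqrt K$, at a polynomial cost in $m$.

We use the concept neuron of [2]. Its weights $w\in\mathbb R^m$ obey

$$
\dot w=\alpha\,(v-\theta)_+\,(\beta^2s-vw),\qquad v=\langle w,s\rangle, \tag{1}
$$

where $s(t)$ is the input, $\theta>0$ is the threshold, and $\alpha>0$ is the learning rate. The selective stratum encodes the stimuli by orthogonal vectors $y_1,\dots,y_K$. As in the derivation of the cubic law in [2], we take $\|y_i\|^2=\bar z\zeta_i$, where the $\zeta_i$ are independent exponential variables of mean one. For a given stimulus set, $\bar z$ is proportional to $m$. Thus, the resources of the neuron are measured by the *cost*

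$$
b=\beta\sqrt{\bar z}/\theta,\qquad b^2\propto m\beta^2. \tag{2}
$$

We call a solution of (1) a *lasting concept cell* if $\langle w(t),y_i\rangle>\theta$ for all $i$ and all sufficiently large $t$. It has *margin* $M\ge1$ if the same holds with $M\theta$ in place of $\theta$. An initial state is *tuned* if it is a nonnegative combination of the $y_i$ with norm $\beta$. An example is a neuron selective to $y_1$ alone. A neuron that starts in a tuned state never responds to a code orthogonal to all the $y_i$.

Let us first keep the protocol of [2]. A presentation consists of $K$ windows of length $\Delta$, and the input in window $k$ is

$$
s_k=y_1+\dots+y_k. \tag{3}
$$

The memory is then cleared and the presentation is repeated. For one fast presentation and a success probability $p$, the estimate in [2] is $b\approx K^{3/2}/(1-p)$. Let $b_*$ be the infimum of the costs at which some $\alpha$, $\Delta$, and $w(0)$ give a lasting concept cell. All three may depend on the codes.

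**Theorem 1.** *Under protocol (3), as $K\to\infty$,*

$$
\mathbb P\big(b_*\le xK^{3/2}\ln K\big)\to\exp\Big(-\frac{\sqrt2}{\pi x}\Big),\qquad x>0. \tag{4}
$$

*Moreover, fix $\varepsilon>0$. With probability tending to one, at $b=(1+\varepsilon)b_*$ every tuned initial state gives a lasting concept cell, provided that $\alpha\Delta$ is small enough.*

Thus, a lasting concept with probability $p$ requires

$$
\beta^2\bar z\sim\frac{2\theta^2}{\pi^2\ln^2p}\,K^3\ln^2K. \tag{5}
$$

No learning rate or initial state lowers even the constant. In particular, the value of $\beta$ that serves for one presentation fails to sustain a large concept. The logarithm comes from weak codes near the end of the list. For codes of equal norm, the same proof gives $b_*\sim(\sqrt2/\pi)K^{3/2}$.

We now let the memory fade over $r$ stimuli and present the stimuli in a cycle, $y_{k+K}=y_k$. In the musical example of [2], this corresponds to a sustained note running through its phases. The input is the output of a leaky integrator:

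$$
s_k=qs_{k-1}+y_k=\sum_{j\ge0}q^jy_{k-j},\qquad q=e^{-1/r}. \tag{6}
$$

Far above the threshold and far from saturation, learning raises $\ln v$ by $\alpha\beta^2\Delta\|s_k\|^2$ during one window. The logarithm of the trace falls by $1/r$ per window. The ratio of these two effects is the dimensionless learning rate

$$
\gamma=r\,\alpha\beta^2\Delta\,\mathbb E\|s_k\|^2. \tag{7}
$$

Any value of $\gamma$ is available at any cost, through the choice of $\alpha$. We define the critical depth

$$
K_c(\gamma)=
\begin{cases}
r^{4/3},&0<\gamma\le r^{-1/3},\\
\gamma^2r^2,&r^{-1/3}\le\gamma\le1,\\
\min\{r^2,\ r/(\gamma-1)\},&1<\gamma\le2,\\
r,&\gamma\ge2.
\end{cases} \tag{8}
$$

**Theorem 2.** *Consider protocol (6). Fix $0<\varepsilon<1/3$ and $A>2$. Let $K\le r^A$, and let $\gamma=\gamma(r)>0$ be chosen independently of the codes. Each of the following holds with probability tending to one as $r\to\infty$.*

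*(a) Let $K\le r^{-\varepsilon}K_c$. If $M\ge1$ and $b\ge Mr^{C}$, where $C$ is an absolute constant, then every tuned initial state gives a lasting concept cell with margin $M$.*

*(b) Let $K\ge r^{\varepsilon}K_c$. If $b\le\exp(r^{\varepsilon/10})$, then no initial state gives a lasting concept cell with margin $r^\varepsilon$. If, in addition, $\gamma\le r^{-\varepsilon}$ or $\gamma\ge1+r^{-1+\varepsilon}$, then no initial state gives a lasting concept cell at all.*

Hence the required dimension jumps from polynomial to at least stretched exponential at $K_c$. As the rate increases, the depth first stays at $r^{4/3}$, then grows quadratically, and reaches $r^2$ when learning balances forgetting. Beyond this point it collapses: a rate that is one percent too high gives a depth of order $r$.

This curve has a physical interpretation, although the proofs do not rely on it. The unequal norms of the codes act as a random potential along the cycle. Under slow learning, the weights undergo Anderson localization [8] on one stretch of the cycle, and the other stimuli fall below the threshold. The exponent $4/3$ reflects the familiar scaling at a band edge [9]. At a finite rate, each window passes its gain to the next one, which creates a drift. Drift is known to delocalize states in the model of Hatano and Nelson [10], including its applications to populations and to asymmetrically connected neural networks [11]. Here the linear part of every update is symmetric, and the drift comes only from the order of the updates.

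In conclusion, the cubic estimate of [2] cannot be improved for concepts that last under its own protocol. Its demand on short-term memory, however, can be greatly reduced. At polynomial cost, cyclic presentation needs a span of about $K$ under fast learning, $K^{3/4}$ under slow learning, and $K^{1/2}$ at $\gamma=1$. No rate fixed in advance improves the last exponent if the margin in Theorem 2(b) is required. We have not determined whether that margin can be dropped near the best rate, and we have not optimized the exponent $C$. Presentations in a changing order are outside the scope of both theorems.

---

# Supplemental material

## Appendix A: Lasting concept cells at an arbitrary learning rate

### 1. Units and notation

We divide the codes and the threshold by $\sqrt{\bar z}$ and measure time in windows. Then $\|y_i\|^2=\zeta_i$ and $\theta/\beta=1/b$. The rate enters only through $\eta=\alpha\beta^2\Delta\bar z$. We write $Z_k=\|s_k\|^2$. Coordinates refer to the orthonormal basis $y_i/\sqrt{\zeta_i}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

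Let $W$ be the projection of $w$ onto the span of the codes, multiplied by the integrating factor that removes the last term of (1). While the neuron fires,

$$
\dot W=\eta\,(1-\theta/v)\,\langle W,s\rangle\,s. \tag{A1}
$$

Equation (1) also shows that $\|w\|^2-\beta^2$ decays at a rate proportional to $(v-\theta)_+v$. Thus, the sphere $\|w\|=\beta$ is invariant, and $\|w\|\to\beta$ for a lasting concept cell with $K\ge2$.

Let $n_k$ be the sum of the coefficients of the codes in $s_k$. It equals $k$ under (3), and $1/(1-q)\ge r$ under (6).

### 2. Reduction to a periodic linear problem

A lasting solution need not be periodic. Nevertheless, it yields a periodic profile of a linear system with slightly reduced gains.

**Lemma 1.** *Suppose that a lasting concept cell with margin $M$ exists, and let $b'>b$. Then there are $\Lambda>1$, numbers $E_k$, and nonzero vectors $W^0,\dots,W^K$ in the span of the codes such that $W^K=\Lambda W^0$ and*

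$$
W^k=W^{k-1}+g_k\langle W^{k-1},s_k\rangle s_k,\qquad g_k=\frac{E_k-1}{Z_k}, \tag{A2}
$$

$$
\Big(1-\frac1{Mn_k}\Big)\eta Z_k\le\ln E_k\le\eta Z_k, \tag{A3}
$$

$$
\langle W^k,y_i\rangle\ge\|W^k\|/b'\quad\text{for all }i,k. \tag{A4}
$$

*Proof.* For each sufficiently late presentation, record the tuple $(W^0,\dots,W^K)$ of values of $W$ at the window boundaries. It satisfies (A4). Since $v\ge Mn_k\theta$ in window $k$, Eq. (A1) gives (A2) and (A3).

Conditions (A2) and (A3) say that $W^k-W^{k-1}$ is a multiple of $s_k$, with a coefficient lying between two fixed multiples of $\langle W^{k-1},s_k\rangle$. Hence (A2)–(A4) hold throughout the closed convex cone generated by the recorded tuples.

Let $\mathcal S$ be the section of this cone given by $\sum_i\langle W^0,y_i\rangle=1$. It is compact and convex. To each tuple in $\mathcal S$, assign the set of tuples in $\mathcal S$ whose first entry is proportional to its last entry. This set is convex. It is nonempty by compactness, because the last entry of each recorded tuple is the first entry of the next. The assignment has a closed graph, so Kakutani's theorem gives a fixed point, with $W^K=\Lambda W^0$. Finally, $\Lambda>1$ because $g_K>0$. ∎

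The vectors $W^k$ have positive coordinates, and these are nondecreasing in $k$.

### 3. Recurrence along the sequence

Put

$$
V_k=\langle W^{k-1},s_k\rangle,\qquad U_k=\langle W^{k-1},y_k\rangle,\qquad x_k=g_kV_k.
$$

Since $\langle W^k,s_k\rangle=E_kV_k$, we have $V_{k+1}=qE_kV_k+U_{k+1}$. Here $q=1$ under (3).

Under (3), define $B_k=\sum_{l=k}^Kx_l$ and $\omega=1/(\Lambda-1)$. Then $W^0=\omega\sum_iB_iy_i$, $V_1=U_1$, and $B_{K+1}=0$.

Under (6), extend the solution to all integers by $W^{k+K}=\Lambda W^k$. Summing (A2) over one period gives

$$
(\Lambda-1)U_k=\frac{\zeta_k}{1-q^K}\sum_{j=0}^{K-1}q^jx_{k+j}. \tag{A5}
$$

If $\Lambda q^K<1$, define

$$
B_k=\sum_{j\ge0}q^jx_{k+j},\qquad \omega=\frac{1-\Lambda q^K}{(\Lambda-1)(1-q^K)}.
$$

In both cases $U_k=\omega\zeta_kB_k$, and we obtain

$$
V_{k+1}=qE_kV_k+\omega\zeta_{k+1}B_{k+1},\qquad B_k=qB_{k+1}+g_kV_k. \tag{A6}
$$

## Appendix B: Cost of a concept under perfect memory

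Here we prove Theorem 1. Write $d_i=K+1-i$ and

$$
\Xi=\min_i\zeta_id_i,\qquad \Xi'=\min_i\zeta_i\frac{2K}{\pi}\sin\frac{\pi d_i}{2K}\le\Xi.
$$

Both variables are exponential with rate $\ln K+O(1)$. Since they are ordered, $\Xi'/\Xi\to1$ in probability. We will show that

$$
(1-o(1))\frac{\sqrt2\,K^{3/2}}{\pi\,\Xi}\le b_*\le(1+o(1))\frac{\sqrt2\,K^{3/2}}{\pi\,\Xi'}, \tag{B1}
$$

which implies (4).

The index attaining $\Xi$ has $d_i=j$ with probability proportional to $1/j$. Thus, with probability tending to one, this index has $d_i\le K/\ln K$, and also $\max_k|Z_k-k|\le K^{2/3}$ and $\max_k\zeta_k\le2\ln K$. We work on this event and omit integer parts in indices such as $K/2$.

### 1. Lower bound at high rates

Let $i$ attain $\Xi$. Apply Lemma 1 with $M=1$ and $b'=(1+1/K)b$. Condition (A4) gives

$$
b'\ge\frac{\|W^{i-1}\|}{\omega\zeta_iB_i}. \tag{B2}
$$

Set $\rho=\eta K^2$. By passing to subsequences, it suffices to treat the cases in which $\rho$ tends to infinity or converges. Suppose first that $\rho\to\infty$.

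Since $B$ is nonincreasing, Eq. (A6) gives $V_k\ge\omega B_kZ_k$. The gains between $K/4$ and $K/2$ have product at least $e^{c\rho}$. Therefore,

$$
\|W^{i-1}\|\ge \frac{V_{K/2}}{\sqrt{Z_{K/2}}}\ge c\sqrt K\,e^{c\rho}\,\omega B_{K/4}. \tag{B3}
$$

If $\rho\ge K$, then $b'\ge ce^{cK}/\Xi$, which is more than (B1) requires.

If $\rho<K$, then $\eta/2\le g_k\le C\eta$ for $k\ge2$. Moreover,

$$
1\le \frac{V_{k+1}}{V_k}\le E_k+\frac{\zeta_{k+1}}{Z_k}\le E_k\frac{Z_{k+1}}{Z_k}.
$$

Hence $x_k\le Cx_K$ for all $k$, and $x_k\ge cx_K$ for the last $\lceil K/(2\rho)\rceil$ indices. It follows that $B_i/B_{K/4}\le C\rho d_i/K$. Now (B2) and (B3) give $b'\ge c\rho^{-1}e^{c\rho}K^{3/2}/\Xi$, which again suffices.

### 2. Lower bound at the remaining rates

Now let $\rho$ converge, and use the same letter for its limit. Normalize $B_1=1$, and put $J_k=\eta KV_k$ and $\mu=\omega\eta K^2$. Then

$$
K(B_k-B_{k+1})=\frac{g_k}{\eta}J_k,\qquad J_{k+1}=E_kJ_k+\frac\mu K\zeta_{k+1}B_{k+1}, \tag{B4}
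$$

where $1-1/k\le g_k/\eta\le1+O(1/K)$.

Since $J$ increases, the first equation gives $B_{K/2}\ge1/2-o(1)$ and $J_{K/2}\le2+o(1)$. The second then shows that $\mu$, and hence $J$, is bounded. By the Arzelà–Ascoli theorem, along a subsequence both profiles converge uniformly in $t=k/K$ to a solution of

$$
B'=-J,\qquad J'=\rho tJ+\mu B,\qquad J(0)=B(1)=0,\quad B(0)=1.
$$

We have $\langle W^K,s_K\rangle=\Lambda\omega\sum_j\zeta_jB_j$. By (A6), the same number equals $\omega\sum_j\zeta_jB_j\prod_{l\ge j}E_l$. Thus,

$$
\Lambda\to\frac{\int_0^1B\,e^{\rho(1-t^2)/2}\,dt}{\int_0^1B\,dt}\ge e^{\rho/3}, \tag{B5}
$$

by Jensen's inequality and the monotonicity of $B$.

Next, $f=Be^{-\rho t^2/4}$ satisfies $f''=(\rho^2t^2/4-\rho/2-\mu)f$, whose coefficient is nondecreasing in $t$. Let $f_0=\cos(\pi t/2)$. The Wronskian $f'f_0-ff_0'$ vanishes at both ends, and its derivative can change sign only from negative to positive. The Wronskian is therefore nonpositive, so $f/f_0$ is at least its limit at $t=1$. This gives

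$$
\|B\|_{L^2}\ge\|f\|_{L^2}\ge\frac{\sqrt2}{\pi}\,e^{-\rho/4}J(1). \tag{B6}
$$

Because $d_i=o(K)$, we have $B_i=(1+o(1))J(1)d_i/K$. Also, $\|W^K-W^{i-1}\|\le B_i\sqrt{Z_K}=o(\sqrt K)$, while $\|W^K\|=(1+o(1))\Lambda\omega\sqrt K\,\|B\|_{L^2}$ and $\Lambda\omega\ge1$. Substituting these estimates, (B5), and (B6) into (B2), we find

$$
b'\ge(1-o(1))\,e^{\rho/12}\,\frac{\sqrt2\,K^{3/2}}{\pi\,\Xi}.
$$

This proves the lower bound in (B1).

### 3. Slow learning attains the bound

Let $\Gamma=\sum_ks_ks_k^{\mathsf T}$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ and positive unit principal eigenvector $\phi$. Write $\phi_i=\sqrt{\zeta_i}f_i$. Then $f_{K+1}=0$ and

$$
f_i-f_{i+1}=\lambda_1^{-1}\sum_{j\le i}\zeta_jf_j.
$$

This is (B4) with $E_k=g_k/\eta=1$ and $\mu=K^2/\lambda_1$. The limiting profile is $\cos(\pi t/2)$, and its slope also converges uniformly. Hence $\lambda_1\sim4K^2/\pi^2$ and, uniformly in $i$,

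$$
f_i=(1+o(1))\sqrt{2/K}\,\sin\frac{\pi d_i}{2K}.
$$

In particular, $\min_i\langle\phi,y_i\rangle\sim\pi\Xi'/(\sqrt2K^{3/2})$. Since $\operatorname{tr}\Gamma\sim K^2/2$, we also have $\lambda_1-\lambda_2\ge K^2/4$ for large $K$.

Suppose that $b\min_i\langle\phi,y_i\rangle\ge1+\varepsilon$ for a fixed $\varepsilon>0$. From a tuned state, $u=w/\beta$ remains a nonnegative unit vector. One presentation changes it by $\eta(G-\langle G,u\rangle u)+O(\eta^2)$, where

$$
G=\sum_k\big(\langle u,s_k\rangle-1/b\big)_+s_k,\qquad \|G-\Gamma u\|\le2K^{3/2}/b.
$$

The remainder is uniform in $u$ for fixed codes. If $\chi$ is the angle between $u$ and $\phi$, then $\cos\chi$ increases by at least

$$
\eta\sin\chi\,\Big(\frac{K^2}4\sin\chi\cos\chi-\frac{2K^{3/2}}b\Big)-O(\eta^2). \tag{B7}
$$

Put $\chi_0=32/(b\sqrt K)$. Nonnegativity gives $\cos\chi\ge\min_i\phi_i\ge1/(b\sqrt{2\ln K})\ge\chi_0$. Thus, whenever $\sin\chi\ge\chi_0$, the bracket in (B7) is at least $2K^{3/2}/b$.

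For small enough $\eta$, it follows that $\sin\chi\le2\chi_0$ at all sufficiently late times. Then

$$
\langle u,y_i\rangle\ge\langle\phi,y_i\rangle\cos\chi-2\chi_0\sqrt{\zeta_i}\ge\frac{1+\varepsilon-o(1)}b>\frac1b.
$$

This proves the upper bound in (B1) and the last assertion of Theorem 1. ∎

## Appendix C: Learning below the critical depth

Here we prove Theorem 2(a).

### 1. Regular codes

Put $\lambda=\ln^2r$. We call the codes *regular* if:

- $1/(Kr)\le\zeta_i\le\lambda$ for all $i$;
- $|\sum_{i\in I}(\zeta_i-1)|\le\lambda\sqrt{|I|}$ for every arc $I$ of the cycle;
- the mean of $\ln\zeta_i$ over every arc of length at least $r$ is at least $-1$.

Note that $\mathbb E\ln\zeta_i>-0.58$. Chernoff bounds and a union bound show that, for $K\le r^A$, the codes are regular with probability tending to one.

Write $a=\gamma/r$ and $a_k=\eta Z_k$. By (6) and (7), $a_k/a=Z_k/\mathbb EZ_k$ is the average of $\zeta_{k-j}$, $0\le j<K$, with weights proportional to $q^{2j}$. For regular codes and $K\ge r$, summation by parts and averaging over shifts give, respectively,

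$$
|a_k-a|\le\frac{Ca\lambda}{\sqrt r},\qquad \Big|\sum_{k\in I}(a_k-a)\Big|\le a\lambda\sqrt{|I|}. \tag{C1}
$$

In this range $\mathbb EZ_k$ is of order $r$, so $\eta$ is of order $\gamma/r^2$.

For the rest of this appendix, the codes are regular and $K\le r^{-\varepsilon}K_c\le r^{2-\varepsilon}$. We call a positive vector *flat* if the ratio of any two of its coordinates is at most $r^C$. For a sequence, we compare entries at most $2K$ apart.

From a tuned state, $W$ stays nonnegative and satisfies

$$
\dot W=\eta\,\big(\langle W,s\rangle-\|W\|/b\big)_+\,s. \tag{C2}
$$

It suffices to show that $W$ is flat at all late times when $b\ge r^C$. Indeed, flatness gives $\langle w,y_i\rangle\ge r^{-C}b\theta$.

If $K\le4r\ln r$, every $s_k$ is flat. The rate of growth of $\|W\|$ in (C2) is then bounded below, so $\|W\|\to\infty$. Since $W(t)-W(0)$ is a nonnegative combination of the $s_k$, the vector $W(t)$ is eventually flat.

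We may thus assume that $K>4r\ln r$. Then $q^K\le r^{-4}$, $\gamma<2$, and $(\gamma-1)K/r\le r^{-\varepsilon}$.

### 2. Growth per cycle

We first drop the threshold from (C2). Then $E_k=e^{a_k}$ and $1\le g_k/\eta\le1+C/r$. One cycle acts as the positive matrix

$$
P=(I+g_Ks_Ks_K^{\mathsf T})\cdots(I+g_1s_1s_1^{\mathsf T}).
$$

Let $\Lambda>1$ be its Perron eigenvalue, and let $\phi$ and $\psi$ be its positive right and left eigenvectors. Section A.3 applies with $W^0=\phi$.

By (C1), any product of at most $K$ consecutive factors $qE_k$ is at most $3$. Therefore,

$$
V_k\le3V_k/\Lambda+3\sum_{k-K<j\le k}U_j.
$$

Suppose that $\Lambda\ge6$, and choose $k$ to maximize the periodic sequence $V_k\Lambda^{-k/K}$. Using (A5), we obtain

$$
1\le C\lambda\eta K^2\max\{\Lambda^{-1},q^K\}\le r^3\max\{\Lambda^{-1},r^{-4}\}.
$$

Thus, in all cases $\Lambda\le r^3$. In particular, $\Lambda q^K<1$ and (A6) holds.

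### 3. Flatness of the weights

Put $R_k=\eta V_k/B_k$ and $\mu=\omega\eta$. The sequence $R$ is periodic, and (A6) becomes

$$
R_{k+1}=\frac{q^2E_kR_k}{1-(g_k/\eta)R_k}+\mu\zeta_{k+1},\qquad \frac{B_{k+1}}{B_k}=\frac{1-(g_k/\eta)R_k}{q}. \tag{C3}
$$

The first equation implies $1/R_{k+1}\le q^{-2}(1/R_k-1)$. Applying this at a maximum of $R$ gives $R_k\le1-q^2\le2/r$ for all $k$. Averaging $R_{k+1}\ge q^2R_k+\mu\zeta_{k+1}$ over the cycle then gives $\mu\le5/r^2$.

Let $\sigma_k=1/r-R_k$. By (C3), $\ln(B_{k+1}/B_k)=\sigma_k+O(r^{-2})$. Since $K\le r^2$ and $\Lambda\le r^3$, the mean $\bar\sigma$ over a cycle satisfies $|\bar\sigma|\le4\ln r/K$. To prove that $B$ is flat, it is enough to bound the sums of $\sigma$ over arcs by $C\ln r$.

Expanding (C3), we get

$$
\sigma_{k+1}-\sigma_k=F(\sigma_k)+(a_k-a)\sigma_k+\xi_k, \tag{C4}
$$

where

$$
F(\sigma)=a\sigma-\sigma^2-\Big(\frac ar+\mu-\frac1{r^2}\Big),\qquad
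\xi_k=-\frac{a_k-a}r-\mu(\zeta_{k+1}-1)+O(r^{-3}).
$$

The term $a\sigma$ is the drift produced by the finite learning rate. Regularity, (C1), and $K\le r^2$ imply $|\sum_I\xi_k|\le C\lambda\sqrt{|I|}/r^2$ for every arc $I$.

Let $d=\max\sigma-\min\sigma$. If $d\le4\ln r/K$, the required bound follows at once. Otherwise $|\sigma_k|\le2d$, and every step of $\sigma$ has size $O(\lambda/r^2)=o(d)$.

Let $S$ be the maximum of $|F|$ on $[\min\sigma,\max\sigma]$. Markov's inequality for quadratic polynomials gives $\max|F'|\le8S/d$ on this interval. On the other hand, $\max|F'|\ge\max\{d,a-4d\}$. Hence $S\ge cd(d+a)$. Moreover, on some subinterval of length $d/16$, the function $F$ has one sign and $|F|\ge S/2$.

Being periodic, $\sigma$ crosses this subinterval against the sign of $F$. Let the crossing take $N\le K$ steps. By (C1), $|(a_k-a)\sigma_k|=o(S)$. Summing (C4) over the crossing therefore gives

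$$
\frac d{32}+\frac{NS}4\le\frac{C\lambda\sqrt N}{r^2}.
$$

The left side is at least $c\sqrt{NdS}$, so

$$
d^2(d+a)\le C\lambda^2/r^4. \tag{C5}
$$

If $K\le r^{4/3-\varepsilon}$, this gives $Kd=o(1)$, contrary to the case under consideration. By (8), we thus have $K\le\gamma^2r^{2-\varepsilon}$.

Sum (C4) over an arc $I$, subtract $|I|/K$ times its sum over the cycle, and divide by $a$. Since $Kd\ge1$, the boundary term is at most $Kd^2/a$. We obtain

$$
\Big|\sum_{k\in I}(\sigma_k-\bar\sigma)\Big|
\le C\Big(\frac{Kd^2}a+\frac{Kd\lambda}{\sqrt r}+\frac{\lambda\sqrt K}{ar^2}\Big)
\le C\Big(\frac{\lambda^2K}{\gamma^2r^2}+\frac{\lambda^2K}{\sqrt\gamma\,r^2}+\frac{\lambda\sqrt K}{\gamma r}\Big)=o(1),
$$

where we used $d\le C\lambda/(r^2\sqrt a)$ from (C5).

Thus, $B$ is flat. For $1\le i\le K$, we have $U_i/\Lambda\le\langle\phi,y_i\rangle\le U_i=\omega\zeta_iB_i$. Hence $\phi$ is flat too.

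### 4. Flatness of the left eigenvector

Set $\Psi^0=\psi$, and define $\Psi^k$ for all $k$ by

$$
\Psi^{k-1}=\Psi^k+\tilde x_ks_k,\qquad \tilde x_k=g_k\langle\Psi^k,s_k\rangle.
$$

Then $\Psi^{k+K}=\Psi^k/\Lambda$, and all these vectors are positive. With $\tilde B_k=\sum_{j\ge0}q^j\tilde x_{k+j}$, we have

$$
\Psi^k=\sum_{l>k}\tilde x_ls_l=q\tilde B_{k+1}s_k+\sum_{i>k}\tilde B_iy_i. \tag{C6}
$$

Summing over periods shows that the inner product of the last sum with $s_k$ equals $\tilde V_k=\omega\sum_{j\ge0}q^j\zeta_{k-j}\tilde B_{k-j}$. Therefore,

$$
\tilde V_{k+1}=q\tilde V_k+\omega\zeta_{k+1}\tilde B_{k+1},\qquad \tilde B_k=qE_k\tilde B_{k+1}+g_k\tilde V_k.
$$

Let $\Pi_0=1$ and $\Pi_{k+1}=E_k\Pi_k$. Then $(\Pi_k\tilde V_k,\Pi_k\tilde B_k)$ is a second solution of (A6). The transfer matrix of (A6) has determinant $E_k$. Hence the ratio $h_k=\Pi_k\tilde B_k/B_k$ satisfies

$$
h_{k+1}-h_k=\kappa\,\frac{g_k\Pi_k}{B_kB_{k+1}},\qquad h_{k+K}=\frac{\Pi_K}{\Lambda^2}\,h_k,
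$$

for a constant $\kappa$.

If $\kappa=0$, then $h$ is constant and $\Pi_K=\Lambda^2\le r^6$, so $\tilde B$ is flat. If $\kappa\ne0$, then $\Pi_K\ne\Lambda^2$, and summation over a period gives

$$
\tilde B_k=\mathrm{const}\cdot B_k\sum_{j=k-K}^{k-1}\frac{g_j}{B_jB_{j+1}}\,\frac{\Pi_j}{\Pi_k}.
$$

All the ratios $\Pi_j/\Pi_k$ are at most one, and the last is at least $1/2$. Thus, $\tilde B$ is again flat. By (C6), so is

$$
\psi=q\tilde B_1s_0+\frac{\Lambda}{\Lambda-1}\sum_{i=1}^K\tilde B_iy_i.
$$

### 5. Learning from a tuned state

The matrix $Q_{ij}=P_{ij}\phi_j/(\Lambda\phi_i)$ is stochastic. Its stationary law $\nu_i\propto\phi_i\psi_i$ satisfies $\nu_i\ge r^{-C}$. Entrywise, $P\ge I+\eta\sum_ks_ks_k^{\mathsf T}$, so $Q_{ii}\ge r^{-3}$ and $Q_{i,i+1}\ge\eta r^{-C}$.

We use the standard variance argument for nonreversible chains [12]. For any vector $f$,

$$
\operatorname{Var}_\nu f-\operatorname{Var}_\nu Qf
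\ge\sum_{i<K}\nu_iQ_{ii}Q_{i,i+1}(f_i-f_{i+1})^2
\ge\eta r^{-C}\operatorname{Var}_\nu f.
$$

Hence $(Q^n)_{ij}\ge\nu_j/2$ for $n\ge n_0=\lceil r^C/\eta\rceil$.

Let $W^{\rm lin}$ be the solution without threshold, started from any nonnegative unit vector. For $t\ge n_0K$, all its coordinates are at least $r^{-C}\Lambda^{t/K}$. Since $\phi$ is flat and $\Lambda\le r^3$, the linear propagator from $t'$ to $t$ has norm at most $r^C\Lambda^{(t-t')/K}$.

Now let $W$ solve (C2) with the same initial value. The difference $W^{\rm lin}-W$ solves the linear equation with the nonnegative source

$$
\eta\min\{\langle W,s\rangle,\ \|W\|/b\}\,s.
$$

Thus, $0\le W\le W^{\rm lin}$ coordinatewise, and variation of constants gives

$$
\|W^{\rm lin}(t)-W(t)\|\le\frac{r^C\eta t}{b}\,\Lambda^{t/K}.
$$

For $t\le2n_0K$ we have $\eta t\le r^C$. Therefore, if $b$ exceeds a sufficiently large absolute power of $r$, the vector $W(t)$ is flat for $n_0K\le t\le2n_0K$.

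This holds for every nonnegative initial value. Restarting the argument at multiples of $n_0K$ proves flatness for all $t\ge n_0K$. ∎

## Appendix D: Loss of the concept above the critical depth

Here we prove Theorem 2(b). We have $K\ge r^\varepsilon K_c\ge r^{1+\varepsilon}$. Put $M=1$ if $\gamma\le r^{-\varepsilon}$ or $\gamma\ge1+r^{-1+\varepsilon}$, and $M=r^\varepsilon$ otherwise.

Call a configuration $\zeta$ *admissible* if it is regular and the conclusion of Lemma 1 holds for it with this $M$ and with $b'=2\exp(r^{\varepsilon/10})$. This is a closed condition. We must show that its probability tends to zero.

### 1. Consequences of a low cost

Take an admissible configuration and put $N_k=\|W^k\|$. This sequence is nondecreasing. Since $W^l\ge x_ls_l$ coordinatewise and $Z_l\ge1$, we have $x_l\le N_l$.

During the half cycle before window $k+1$, the coefficient of $y_{k+1}$ in the input is at most $Cq^{K/2}$. By (A4),

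$$
N_k/b'\le U_{k+1}\le\sqrt\lambda\,N_{k-\lceil K/2\rceil}+CK\lambda q^{K/2}N_k.
$$

The last term is $o(N_k/b')$, since $K/r\ge r^\varepsilon$. Hence $\Lambda\le4\lambda b'^2$. In particular, $\Lambda q^K\le1/2$ and (A6) holds.

We also have $N_{k-1}/b'\le\omega\zeta_kB_k\le V_k\le\sqrt{Z_k}\,N_{k-1}$ and $\omega\ge1/(2\Lambda)$. With $T=r^{\varepsilon/9}$, it follows for large $r$ that

$$
\ln\Lambda\le T,\qquad \frac{V_k}{B_k}\ge e^{-T},\qquad
\Big|\ln\frac{V_j}{V_k}\Big|,\ \Big|\ln\frac{B_j}{B_k}\Big|\le T\quad(|j-k|\le K). \tag{D1}
$$

If $\gamma<1/2$, we further claim that

$$
\mu=\omega\eta\ge c/r^2. \tag{D2}
$$

In this case $qE_k\le e^{-1/(3r)}$ and $g_k\le2\eta$. Choose $k$ to maximize $B_k\Lambda^{-k/K}$. Iterating the first equation of (A6), we find $V_l\le C\omega rB_ke^{(l-k)/(2r)}$ for $l\ge k$. Then $B_k=\sum_{l\ge k}q^{l-k}g_lV_l\le C\mu r^2B_k$, which proves (D2).

### 2. Rates above the balance point

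Let $\gamma\ge1+r^{-1+\varepsilon/4}$ and $d=\min\{\gamma-1,1\}$. Then $K\ge r^{1+\varepsilon}/d$, and both $1/r$ and $\lambda/\sqrt K$ are $o(d)$. Multiplying the inequalities $V_{k+1}\ge qE_kV_k$ over a cycle gives

$$
\ln\Lambda\ge\frac Kr\Big[\gamma\Big(1-\frac1r\Big)\Big(1-\frac\lambda{\sqrt K}\Big)-1\Big]\ge\frac{r^\varepsilon}2.
$$

This contradicts (D1). Thus, no configuration is admissible at these rates.

### 3. Comparison of two configurations

Now let $\gamma<1+r^{-1+\varepsilon/4}$, and put

$$
\ell=\big\lceil r^{\varepsilon/2}\max\{r^{4/3},\gamma^2r^2\}\big\rceil,\qquad \delta=r^{-\varepsilon/8}/\sqrt\ell.
$$

For large $r$ we have $4\ell\le K$. Our choice of $M$ gives $1/(Mr)=o(\delta)$, and this is the only use of the margin. Also,

$$
\frac{\delta\ell^2}{r^2}\ge r^{5\varepsilon/8},\qquad \frac{\delta\ell}{\gamma r}\ge r^{\varepsilon/8}. \tag{D3}
$$

**Lemma 2.** *For large $r$, there are no two admissible configurations $\zeta,\zeta'$, with corresponding solutions of (A6), such that $\omega'\ge\omega$ and $\zeta_k'\ge e^{4\delta}\zeta_k$ throughout an arc of length $2\ell$.*

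*Proof.* Suppose that there are, and consider the last $\ell$ sites of the arc. The part of $Z_k$ coming from outside the arc is exponentially small in $\ell/r$, so $Z_k'\ge(1+3\delta)Z_k$ there. By (A3) and (C1),

$$
E_k'\ge e^{\delta a}E_k,\qquad g_k'\ge e^{-\delta}g_k,\qquad g_k\ge\eta/2.
$$

The second inequality uses the monotonicity of $(e^x-1)/x$.

Define

$$
X_k=\ln\frac{V_k'}{V_k},\quad Y_k=\ln\frac{B_k'}{B_k}+\delta,\quad
\pi_k=\frac{qE_kV_k}{V_{k+1}},\quad \tau_k=\frac{qB_{k+1}}{B_k}.
$$

By (D1), each of $X$ and $Y$ varies by at most $2T$ on the arc. By (A6), $\pi_k$ and $\tau_k$ lie in $(0,1)$, with

$$
1-\pi_k=\omega\zeta_{k+1}\frac{B_{k+1}}{V_{k+1}},\qquad 1-\tau_k=g_k\frac{V_k}{B_k}.
$$

Divide the primed equations (A6) by the unprimed ones. Concavity of the logarithm gives

$$
X_{k+1}\ge\pi_kX_k+(1-\pi_k)Y_{k+1}+\iota_k,\qquad Y_k\ge\tau_kY_{k+1}+(1-\tau_k)X_k, \tag{D4}
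$$

where $\iota_k=\delta(a\pi_k+1-\pi_k)\ge\delta\max\{a,1-\pi_k\}$.

Put $H_k=X_k-Y_k$. The second inequality says that $X_k-Y_{k+1}\ge H_k/\tau_k$. The first then gives $H_{k+1}\ge(\pi_k/\tau_k)H_k+\iota_k$. With $\Pi_0=1$, $\Pi_{k+1}=E_k\Pi_k$, and $\Omega_k=V_kB_k/\Pi_k$, this reads

$$
\Omega_{k+1}H_{k+1}-\Omega_kH_k\ge\Omega_{k+1}\iota_k\ge\delta\omega\zeta_{k+1}\frac{B_{k+1}^2}{\Pi_{k+1}}. \tag{D5}
$$

Thus, $H$ changes sign at most once, and it has one sign on a stretch of at least $\ell/3$ sites. From (D4) we also obtain

$$
Y_k-Y_{k+1}\ge(1-\tau_k)H_k\qquad\text{if }H_k\ge0, \tag{D6}
$$

$$
X_k-X_{k-1}\ge(1-\pi_{k-1})|H_k|+\iota_{k-1}\qquad\text{if }H_k\le0. \tag{D7}
$$

*Case $\gamma\ge1/2$.* If $H\le0$ on the stretch, then (D7) gives $2T\ge c\delta a\ell$, contrary to (D3).

If $H\ge0$, use $\iota_k\ge\delta a$ in (D5) at the start of the stretch. By (D1), near its end we have $H_k\ge\delta a\,e^{-2T+ca\ell}$. Also, $1-\tau_k\ge\eta e^{-T}/2$. Since $a\ell\ge cr$, a single step of (D6) exceeds $2T$, which is impossible.

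*Case $\gamma<1/2$.* Let $h=\lfloor\min\{\ell/T,1/a\}\rfloor$. Over $h$ steps, $\Pi$ changes by a bounded factor. Remove $h$ sites from each end of the stretch and call the remainder $I$. Then $|I|\ge\ell/4$.

If $H\ge0$, sum (D5) over the $h$ steps before $k\in I$. By (D6),

$$
Y_k-Y_{k+1}\ge c\delta\mu\sum_{j=0}^{h-1}\zeta_{k-j}\frac{B_{k-j}^2}{B_k^2}. \tag{D8}
$$

If $H\le0$, sum (D5) over the $h$ steps after $k$. By (D7),

$$
X_k-X_{k-1}\ge\frac{c\delta\mu^2\zeta_k}{(1-\tau_k)^2}\sum_{j=1}^{h}\zeta_{k+j}\frac{B_{k+j}^2}{B_k^2}. \tag{D9}
$$

For fixed $j$, consider geometric means over $k\in I$. By regularity, the geometric mean of each factor $\zeta$ is at least $1/e$. By telescoping and (D1), that of $B_{k\pm j}/B_k$ is at least $e^{-hT/|I|}\ge e^{-4}$. Finally, that of $1-\tau_k$ is at most

$$
\frac1{|I|}\sum_{k\in I}(-\ln\tau_k)\le\frac1r+\frac T{|I|}\le\frac2r.
$$

Sum (D8) or (D9) over $I$, apply the inequality between arithmetic and geometric means, and use (D2). In both cases,

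$$
2T\ge\frac{c\,\delta\ell h}{r^2}\ge c\min\Big\{\frac{\delta\ell^2}{r^2T},\ \frac{\delta\ell}{\gamma r}\Big\}.
$$

Since $T=r^{\varepsilon/9}$, this contradicts (D3). ∎

### 4. Probability of an admissible configuration

Fix two disjoint arcs of length $2\ell$. Write the sums of the $\zeta_i$ over them as $Se^{u}$ and $Se^{-u}$. These sums are independent gamma variables, and they are independent of the proportions of the $\zeta_i$ within each arc.

Condition on these proportions, on $S$, and on the $\zeta_i$ outside the arcs. The conditional density of $u$ is proportional to $\exp(-2S\cosh u)$. Regularity requires $\ell\le S\le4\ell$, and in this range the density is at most $C\sqrt\ell$.

Suppose that two values $u$ and $u'\ge u+4\delta$ both give admissible configurations. If $\omega'\ge\omega$, this contradicts Lemma 2 on the first arc. If $\omega'<\omega$, it contradicts Lemma 2 on the second arc, with the two configurations interchanged.

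Hence the admissible values of $u$ lie in an interval of length $4\delta$, and

$$
\mathbb P(\zeta\text{ is admissible})\le C\delta\sqrt\ell=Cr^{-\varepsilon/8}\to0.
$$

Together with Lemma 1, this proves Theorem 2(b). ∎
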